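# Reliable learning of constant-depth circuits with modular gates

Claude

*Autonomous unpublished manuscript*

**Keywords:** Reliable learning, Membership queries, AC⁰[p], Neyman–Pearson classification

**Abstract.** A reliable learner faces arbitrary labels. It must almost never make errors of a designated type, and must otherwise do as well as the best concept that never makes them. Kalai, Kanade and Mansour showed that DNF formulas can be learned with almost no false positives, using membership queries under the uniform distribution. We show that, for every fixed prime $p$ and depth $d$, size-$s$ circuits with AND, OR, NOT and MOD$_p$ gates can be learned positive-reliably, negative-reliably and fully reliably in time $n^{O(\log^{2d-2}s\,\log(1/\epsilon))}$. The learner is improper, uses membership queries and works under any product distribution. We also handle prescribed nonzero error rates, up to a relative slack $\gamma$, at the cost of a factor $\gamma^{-2}\log^2(1/\epsilon)$ in the exponent. Finally, under a strong assumption about Goldreich's generator on expanders, we show that agnostic learning of polynomial-size depth-five circuits with parity gates to excess error $1/(8\sqrt n)$ is impossible in time $2^{n/2}$, even with queries. Under that assumption, reliable learning of these circuits takes quasi-polynomial time while agnostic learning takes exponential time.

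## 1. Introduction

Suppose that a filter may discard a message only when the message is certain to be spam. Most labels may follow no simple pattern, and yet some simple rule, covering a small fraction of the messages, may never be wrong. Kalai, Kanade and Mansour [16] formalized the search for such rules as *reliable agnostic learning*. They placed it between PAC learning and agnostic learning, and built their reliable learners from agnostic ones.

Their work raises two questions. How expressive can the rules be? And is reliable learning possible where agnostic learning is not? We study both in the setting of their DNF algorithm, where the learner may make membership queries. Our rules are AC⁰[p] circuits, that is, constant-depth circuits with AND, OR, NOT and MOD$_p$ gates for a prime $p$. Even without noise, this class was not known to be learnable in quasi-polynomial time until the work of Carmosino, Impagliazzo, Kabanets and Kolokolova [4]. Our results are as follows.

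- Under any product distribution, AC⁰[p] is positive-, negative- and fully reliably learnable with queries, in time quasi-polynomial in both the circuit size and $1/\epsilon$. The learner comes within an additive $\epsilon$ of the optimum. On the positive side it also learns disjunctions of circuits that use different small primes.
- In the same setting we handle prescribed rates of false positives and false negatives, up to a relative slack $\gamma$. The time remains quasi-polynomial when $1/\gamma$ is polylogarithmic.
- Under a strong cryptographic assumption, agnostic learning of AC⁰[2] to excess error of order $1/\sqrt n$ takes exponential time. Under the same assumption, our dependence on $\gamma$ has the best possible exponent.

### 1.1. Positive reliability

Consider a small circuit that accepts a $1/n$ fraction of the inputs. Label those inputs 1, and fix all other labels by tossing fair coins. A constant classifier then has error within a factor $1+O(1/n)$ of the best small circuit, so an approximate agnostic learner need not notice anything. A positive-reliable learner with $\epsilon\ll1/n$ has to accept almost a $1/n$ fraction of the inputs and almost never be wrong on them.

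Our algorithm places the test point in a structured family of quasi-polynomially many inputs, indexed by a vector space over a finite field. The labels of all the other members can be queried in advance. It predicts 1 if some polynomial of a prescribed degree in the index vanishes at all the negative members but not at the test point. A dimension count bounds the false positives, whatever the labels are. A second dimension count shows that almost all of every positive-reliable circuit is accepted.

### 1.2. Full reliability

A fully-reliable classifier avoids both kinds of error and may abstain. The DNF algorithm of [16] covers one side only. AC⁰[p] is closed under negation, so our algorithm covers both sides, and the two can be combined.

### 1.3. Tolerant reliability

When a false positive rate $\tau$ is permitted, the task is Neyman–Pearson classification. We find a classifier with false positive rate at most $(1+\gamma)\tau+\epsilon$ whose false negative rate is within $\epsilon$ of the best circuit obeying the limit $\tau$. We then treat the sandwich classifiers of [16], which have a limit on each kind of error. For these results, the linear-algebra test above is replaced by minimization of a submodular function.

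### 1.4. Related work

Kanade and Thaler [18] obtained distribution-free reliable learners from one-sided approximation by real polynomials. Reliable learning of halfspaces and related classes under Gaussian marginals is studied in [7,8]. These papers, and the treatment of parities by Kalai and Kanade [15], give evidence that reliable learning is easier than agnostic learning from random examples. Our separation allows membership queries.

Without modular gates, constant-depth circuits are agnostically learnable under the uniform distribution in quasi-polynomial time [17,20], and Gheorghiu [10] has recently given faster algorithms that use queries. These results rest on Fourier concentration or on simplification under random restrictions, and both fail for parity gates.

The closest learning results are [4], for noiseless labels, and its sequel [5], which learns AC⁰[p] with queries to error $\mathrm{polylog}(n)\cdot\mathrm{opt}$. The reduction from reliable to agnostic learning in [16] needs *additive* excess error $\epsilon^2/2$ on a very noisy target, so it cannot use [5]. Theorem 3(a), run for a grid of values of $\tau$, incidentally gives error $(1+\gamma)\mathrm{opt}+O(\epsilon)$. The example in Section 1.1 shows that a bound of that kind does not by itself give reliability. Chattopadhyay et al. [6] recently proved exponential correlation bounds for polynomials and constructed pseudorandom generators for AC⁰[p]. We know of no earlier quasi-polynomial reliable learner for this class.

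We use several known ideas. The approximating polynomials are those of Razborov and Smolensky [24,27]. The structured family is the Nisan–Wigderson design [22], whose use for learning is due to [4]. We replace the hybrid argument and hardness amplification of [4] by a leave-one-out analysis, in the spirit of [13], of a closure algorithm, in the spirit of [14]. Multiplying an approximator by a polynomial that vanishes on its errors, and then applying the closure bound of Nie and Wang [21], is how Kopparty and Srinivasan [19] compress the full truth table of a circuit. Related algebra decodes Reed–Muller codes from random errors [25]. The nested sets in Section 5 come from the theory of principal partitions [9]. Section 6 follows Oliveira, Santhanam and Tell [23] in running Goldreich's generator on an expander of low circuit complexity.

### 1.5. Organization

Section 2 fixes notation and collects the algebraic facts. Sections 3, 4 and 5 treat positive, full and tolerant reliability. Section 6 proves the conditional separation.

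## 2. Preliminaries

The instance space is $\{0,1\}^n$ with $n\ge2$, and $\mu$ is a product distribution on it. The target is an arbitrary function $f:\{0,1\}^n\to[0,1]$. A labeled example $(x,y)$ has $x\sim\mu$ and $\Pr[y=1\mid x]=f(x)$. For $g:\{0,1\}^n\to[0,1]$ write

$$\mu(g)=\mathbf E[g(x)],\qquad P(g)=\mathbf E[g(x)f(x)],\qquad N(g)=\mu(g)-P(g).$$

We identify a randomized classifier $h$ with its probability of predicting 1. Its error rates are

$$\mathrm{false}_+(h)=N(h),\qquad \mathrm{false}_-(h)=P(1-h),$$

and $\mathrm{err}(h)$ is their sum.

### 2.1. Oracles

The learner may draw samples from $\mu$, which it need not otherwise know. It may also make membership queries: a query at $x$ returns 1 with probability $f(x)$, independently of all other queries. Boolean $f$ is an important special case.

Hypotheses have no oracle access, and our time bounds cover both learning and evaluating the hypothesis. Throughout, $\epsilon,\delta\in(0,1/2]$, learners succeed with probability at least $1-\delta$, and time bounds omit a factor polylogarithmic in $1/\delta$.

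**Agnostic learning.** An agnostic learner for a class $C$ outputs $h$ with $\mathrm{err}(h)\le\min_{c\in C}\mathrm{err}(c)+\epsilon$.

### 2.2. Circuits and polynomials

Let $\mathrm{AC}^0_{s,d}[p]$ be the class of circuits of depth at most $d$ with at most $s$ unbounded fan-in AND, OR and MOD$_p$ gates, where $s\ge n$. Negations are free. A MOD$_p$ gate outputs 1 when the sum of its inputs is not divisible by $p$.

We call a Boolean function $c$ a **$(D,\eta)$-support** over $\mathbb F_p$ if some polynomial $Q$ over $\mathbb F_p$ of degree at most $D$ satisfies

$$\Pr_{x\sim\mu}\big[c(x)\ne \mathrm I(Q(x)\ne0)\big]\le\eta,$$

where $\mathrm I$ denotes an indicator. If $Q$ can be chosen to take only the values 0 and 1 on the cube, we call $c$ a **$(D,\eta)$-polynomial**. The $(D,\eta)$-polynomials are closed under complement.

**Lemma 1** ([19,24,27]). *For $0<\eta\le1/2$, every function in $\mathrm{AC}^0_{s,d}[p]$ is a $(D,\eta)$-polynomial over $\mathbb F_p$ with $D=O(p\log(1/\eta))\cdot(p\lceil\log_28s\rceil)^{d-1}$.*

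**Proof.** A MOD$_p$ gate with inputs $v_j$ equals $(\sum_jv_j)^{p-1}$. Replace an OR gate by

$$1-\prod_{i=1}^t\Big(1-\big(\textstyle\sum_j\alpha_{ij}v_j\big)^{p-1}\Big)$$

with uniform $\alpha_{ij}\in\mathbb F_p$. This expression is 0/1-valued and is wrong with probability at most $2^{-t}$. Treat AND gates dually. Taking $t=3$ at the output gate and $t=\lceil\log_28s\rceil$ elsewhere gives error at most $1/4$ on each input. Take the majority of $O(\log(1/\eta))$ independent copies, and fix the randomness by averaging over $\mu$. □

### 2.3. Ranks

Let $q$ be the least power of $p$ with $q\ge n$, so that $q\le pn$. Let $\Omega=\mathbb F_q^\ell$, and let $V_r$ be the space of functions $\Omega\to\mathbb F_q$ given by polynomials of total degree at most $r$. Put $\rho_r=\dim V_r/|\Omega|$. Counting reduced monomials gives

$$\rho_r=\Pr[e_1+\dots+e_\ell\le r],$$

where the $e_i$ are independent and uniform in $\{0,\dots,q-1\}$.

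For $S\subseteq\Omega$, let $\mathrm{rk}_r(S)$ be the dimension of the restriction of $V_r$ to $S$. This is the rank of the evaluation functionals at the points of $S$. It is submodular and can be computed by Gaussian elimination.

**Lemma 2** (cf. [21]). *For every $S\subseteq\Omega$ we have $\mathrm{rk}_r(S)\ge\rho_r|S|$. The functions in $V_r$ that vanish outside $S$ form a space of dimension at most $\rho_r|S|$.*

**Proof.** Choose a set of $\rho_r|\Omega|$ points whose evaluation functionals are independent. Since $V_r$ is invariant under translation, every translate of this set has the same property. A random translate meets $S$ in $\rho_r|S|$ points on average, which proves the first claim. The dimension in the second claim is $\rho_r|\Omega|-\mathrm{rk}_r(\Omega\setminus S)\le\rho_r|S|$. □

We need a degree $r$ at which $\rho_r$ is small and changes slowly.

**Lemma 3.** *Let $D,L,J$ be positive integers. Put $u=\lceil JD/L\rceil$, $\ell=576Lu^2$ and $\Delta=(q-1)D$. There is an integer $r\ge\Delta$ with*

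$$e^{-3L}\le\rho_{r-\Delta}\le\rho_{r+\Delta}\le e^{-L/72}\qquad\text{and}\qquad\rho_{r+\Delta}\le e^{3L/J}\rho_{r-\Delta}.$$

**Proof.** The variables $\xi_i=e_i/(q-1)-1/2$ are symmetric, lie in $[-1/2,1/2]$ and have variance $\sigma^2\ge1/12$. Hence $\mathbf E\xi_i^4\le\sigma^2/4\le3\sigma^4$. Let

$$\pi(t)=\Pr\Big[\sum_i\xi_i\le-t\Big]=\rho_{(q-1)(\ell/2-t)}.$$

Hoeffding's inequality gives $\pi(2Lu)\le e^{-L/72}$.

Split the coordinates into $L$ blocks of size $576u^2$. The sum $Y$ over one block has $\mathbf EY^2\ge48u^2$ and $\mathbf EY^4\le3(\mathbf EY^2)^2$. By the Paley–Zygmund inequality, $\Pr[Y^2\ge16u^2]\ge4/27$. By symmetry, $\Pr[Y\le-4u]\ge2/27>e^{-3}$. Therefore $\pi(4Lu)\ge e^{-3L}$.

The points $t_i=2Lu+2iD$, for $0\le i\le J$, lie in $[2Lu,4Lu]$. The $J$ ratios $\pi(t_{i-1})/\pi(t_i)$ have product at most $e^{3L}$, so one of them is at most $e^{3L/J}$. For that $i$, take $r=(q-1)(\ell/2-t_i+D)$. □

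Such an $r$ can be found by computing all the numbers $\rho_r$.

## 3. Positive reliability

Call $c$ *positive-reliable* if $\mathrm{false}_+(c)=0$. All our classes contain the constant 0, which is positive-reliable.

**Positive-reliable learning** [16]. The learner must output $h$ such that $\mathrm{false}_+(h)\le\epsilon$, and $\mathrm{false}_-(h)\le\mathrm{false}_-(c)+\epsilon$ for every positive-reliable $c\in C$. Negative-reliable learning exchanges the two labels.

**Theorem 1.** *There is an absolute constant $C_0$ for which the following holds. Let $m\ge2$ and $D\ge1$ be integers, and put $\Lambda=\ln(m/\epsilon)$. Let $C$ consist of the disjunctions of at most $m$ functions, each of which is a $(D,(\epsilon/m)^{C_0})$-support over $\mathbb F_p$ for some prime $p\le m$. Under any product distribution, $C$ is positive-reliably learnable to accuracy $\epsilon$ with membership queries in time $(mn)^{O(\Lambda+D^2/\Lambda)}$.*

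Taking $m=p$ and applying Lemma 1 gives the positive half of our main corollary. The negative half follows by complementing the labels and the hypothesis.

**Corollary 1.** *Fix a prime $p$ and a depth $d$. Under any product distribution, $\mathrm{AC}^0_{s,d}[p]$ is positive-reliably and negative-reliably learnable with membership queries in time $n^{O(\log^{2d-2}s\,\log(1/\epsilon))}$.*

We first reduce learning to predicting one missing label on $\Omega$, and then solve that problem.

### 3.1. Predicting one missing label

View each $b\in\Omega$ as the coefficient vector of a univariate polynomial of degree less than $\ell$. Fix distinct $t_1,\dots,t_n\in\mathbb F_q$. Draw tables $T_j:\mathbb F_q\to\{0,1\}$, for $1\le j\le n$, with independent entries, those of $T_j$ being distributed as the $j$th coordinate of $\mu$. This takes $q$ samples from $\mu$. Define

$$\phi(b)=\big(T_1(b(t_1)),\dots,T_n(b(t_n))\big).$$

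Each $\phi(b)$ has distribution $\mu$. The map $b\mapsto b(t_j)$ is linear, and $T_j$ is a univariate polynomial of degree at most $q-1$. So for every polynomial $Q$ over $\mathbb F_p$ of degree at most $D$,

$$Q\circ\phi\in V_\Delta,\qquad\text{where }\Delta=(q-1)D.\tag{1}$$

In the *ideal experiment* we draw $\phi$, and then draw independent labels $y_b$ with means $f(\phi(b))$. A *rule* $R$ maps a point $a\in\Omega$ and the labels $(y_b)_{b\ne a}$ to a prediction in $\{0,1\}$. Let $H$ be the set of points at which the rule predicts 1.

Algorithm LIFT (Fig. 1) turns a rule into a hypothesis. Given $a$, let $\phi^x$ be the map obtained by overwriting the entry $T_j(a(t_j))$ with $x_j$, for every $j$. Then $\phi^x(a)=x$. For $b\ne a$, the polynomials $a$ and $b$ agree at fewer than $\ell$ points, so $\phi^x(b)$ depends on fewer than $\ell$ bits of $x$.

> **Algorithm LIFT**
>
> **input:** $q$, $\ell$, a rule $R$
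>
> 1. Draw the tables $T_1,\dots,T_n$ and a uniform point $a\in\Omega$.
> 2. For each $b\ne a$, and each of the fewer than $2^\ell$ values $z$ that $\phi^x(b)$ takes as $x$ varies, query $z$ and store the answer as $Y(b,z)$.
> 3. Output the hypothesis $h(x)=R\big(a,(Y(b,\phi^x(b)))_{b\ne a}\big)$.

**Fig. 1.** Algorithm LIFT.

**Lemma 4.** *If $R$ is computable in time $\mathrm{poly}(|\Omega|)$, then LIFT and its hypothesis run in time $(pn)^{O(\ell)}$. For every real function $\psi$,*

$$\mathbf E\,\psi(x,y,h(x))=\frac1{|\Omega|}\,\mathbf E\sum_{a\in\Omega}\psi\big(\phi(a),y_a,\mathrm I(a\in H)\big).$$

*The left expectation is over LIFT and an independent example $(x,y)$. The right one is over the ideal experiment.*

**Proof.** There are fewer than $(2q)^\ell$ queries, which gives the time bound.

Given $a$, overwriting entries by the coordinates of $x\sim\mu$ leaves the distribution of the tables unchanged. So $\phi^x$ is distributed as $\phi$ and is independent of $a$. Set $y_a=y$, and $y_b=Y(b,\phi^x(b))$ for $b\ne a$. Given $a$, the tables and $x$, these labels come from separate draws, so they are independent with means $f(\phi^x(b))$. Thus $(\phi^x,(y_b)_b)$ is a copy of the ideal experiment, and $a$ is uniform and independent of it. In this copy, $(x,y,h(x))=(\phi^x(a),y_a,\mathrm I(a\in H))$. □

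### 3.2. Positive-reliably learning circuits

Let $Z=\{b:y_b=0\}$. The **closure rule** predicts 1 at $a$ exactly when some $g\in V_r$ vanishes on $Z\setminus\{a\}$ and has $g(a)\ne0$. The rule does not read $y_a$, and it amounts to solving a linear system.

**Lemma 5.** *Choose $\ell$ and $r$ by Lemma 3 with $J=1$, and let $h$ be the output of LIFT with the closure rule. Then $\mathbf E[\mathrm{false}_+(h)]\le e^{-L/72}$. Moreover, every positive-reliable $(D,\eta)$-support $c$ over $\mathbb F_p$ satisfies*

$$\mathbf E\big[\mu(c(1-h))\big]\le2\eta e^{3L}.$$

**Proof.** We work in the ideal experiment. For each $a\in H\cap Z$, choose a witness $g_a\in V_r$. It is nonzero at $a$ and zero on the rest of $Z$, so these witnesses are linearly independent. Hence $|H\cap Z|\le\rho_r|\Omega|$, and Lemma 4 gives the first claim.

Let $Q$ be the polynomial for $c$, and let $c'=\mathrm I(Q\ne0)$. Put

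$$G=Q\circ\phi,\qquad S=\{b:G(b)\ne0\},\qquad W=S\cap Z.$$

Since $c$ is positive-reliable, $\mathbf E|W|/|\Omega|=N(c')\le\eta$.

Suppose that $g\in V_{r-\Delta}$ vanishes on $W$. Then $gG$ lies in $V_r$ by (1), and it vanishes on all of $Z$. By the definition of the rule, $gG$ therefore vanishes outside $H$. So $g$ vanishes on $S\setminus H$.

The functions $g$ that vanish on $W$ have codimension at most $|W|$ in $V_{r-\Delta}$. Together with Lemma 2, this gives

$$\rho_{r-\Delta}|S\setminus H|\le\mathrm{rk}_{r-\Delta}(S\setminus H)\le|W|.$$

By Lemmas 3 and 4, $\mathbf E[\mu(c'(1-h))]\le\eta e^{3L}$. Replacing $c'$ by $c$ adds at most $\eta$. □

**Proof of Theorem 1.** Let $L=\lceil72\ln(16m/\epsilon)\rceil$, which is $\Theta(\Lambda)$. Since $m/\epsilon\ge4$, we can choose an absolute constant $C_0$ so that $\eta=(\epsilon/m)^{C_0}$ satisfies $2\eta e^{3L}\le\epsilon/(16m)$. Run the learner of Lemma 5 for every prime $p\le m$, and let $h$ be the disjunction of the outputs. Each run has $\ell=O(L+D^2/L)$.

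Let $c$ be a positive-reliable member of $C$ with the least false negative rate. Each of its disjuncts is positive-reliable. Summing Lemma 5 over the primes and over the disjuncts gives

$$\mathbf E[\mathrm{false}_+(h)]\le\epsilon/16,\qquad\mathbf E[\mu(c(1-h))]\le\epsilon/16.$$

By Markov's inequality, both quantities are at most $\epsilon/4$ with probability at least $1/2$. In that event we also have $\mathrm{false}_-(h)\le\mathrm{false}_-(c)+\epsilon/4$.

Generate $\lceil\log_2(2/\delta)\rceil$ independent candidates. Estimate all their error rates to within $\epsilon/4$, with failure probability at most $\delta/2$. Among the candidates whose estimated false positive rate is at most $\epsilon/2$, return one with the least estimated false negative rate. With probability at least $1-\delta$, it meets both requirements with $3\epsilon/4$ in place of $\epsilon$. □

Theorem 1 allows the disjuncts to use different fields, and it asks only where a polynomial is nonzero. It therefore reaches beyond any single class AC⁰[p].

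**Corollary 2.** *Fix $d$. Consider disjunctions of at most $s$ conditions, each of one of the following forms:*

1. *a circuit in $\mathrm{AC}^0_{s,d}[p]$, where the prime $p\le\log_2s$ may vary from one condition to another;*
2. *a condition $\sum_{i=1}^sw_ig_i(x)\ne w_0$, with arbitrary real weights, where the $g_i$ are size-$s$, depth-$d$ circuits without modular gates.*

*Under any product distribution, this class is positive-reliably learnable, and hence PAC learnable, with membership queries in time $\exp(\log^{O(1)}(s/\epsilon))$.*

**Proof.** Lemma 1 handles the first form. For the second, let $A$ be the set of $v\in\{0,1\}^s$ with $\sum_iw_iv_i=w_0$. If $A$ is empty, the condition is constant. Otherwise $A$ is the set of Boolean points in its own affine hull. By Cramer's rule, that hull is defined by at most $s$ integer equations whose coefficients have $O(s\log s)$ bits.

A nonzero integer with $O(s\log s)$ bits is nonzero modulo one of the first $O(s\log s)$ primes. So the condition is a disjunction of $\mathrm{poly}(s)$ statements, each saying that an affine form in the $g_i$ is nonzero modulo a prime of size $\mathrm{poly}(s)$.

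By [3], under any distribution each $g_i$ agrees, except with probability $\eta/s$, with an integer polynomial of degree $O(\log s\,\log(s/\eta))^d$. Substituting these polynomials shows that each statement is a $(D,\eta)$-support with $D=\log^{O(1)}(s/\eta)$. Apply Theorem 1 with $m=\mathrm{poly}(s)$. □

**Remark.** Let $\nu$ be any distribution with $0<\nu(x)\le K2^{-n}$ for all $x$. It has the same positive-reliable concepts as the uniform distribution. If LIFT uses uniform tables, both bounds of Lemma 5 hold under $\nu$ after multiplication by $K$. So, given $K$, both corollaries hold under $\nu$, with $\epsilon/K$ in place of $\epsilon$ in the running time. Only the final selection step needs samples from $\nu$.

## 4. Full reliability

A *partial classifier* predicts 0, 1 or "?". Its error is the probability that it predicts the wrong label, and its accuracy $\mathrm{acc}$ is the probability that it predicts the right one. A pair $c=(c_+,c_-)$ of concepts defines a partial classifier that predicts their common value when they agree and abstains otherwise. If $c_+\le c_-$ almost surely, then

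$$\mathrm{acc}(c)=P(c_+)+N(1-c_-).$$

The pair is *fully reliable* if $\mathrm{false}_+(c_+)=\mathrm{false}_-(c_-)=0$. This forces $c_+\le c_-$ almost surely.

**Fully-reliable learning** [16]. The learner must output a partial classifier $h$ such that $\mathrm{err}(h)\le\epsilon$, and $\mathrm{acc}(h)\ge\mathrm{acc}(c)-\epsilon$ for every fully-reliable pair $c$ from $C$.

**Theorem 2.** *Fix a prime $p$ and a depth $d$. Under any product distribution, $\mathrm{AC}^0_{s,d}[p]$ is fully-reliably learnable with membership queries in time $n^{O(\log^{2d-2}s\,\log(1/\epsilon))}$.*

**Proof.** We combine two one-sided learners, as in [16]. Apply Corollary 1 with parameters $\epsilon/4$ and $\delta/2$ to $f$ and to $1-f$, obtaining $g_1$ and $g_0$. For every fully-reliable pair $c$,

$$N(g_1),\,P(g_0)\le\epsilon/4,\qquad P(g_1)\ge P(c_+)-\epsilon/4,\qquad N(g_0)\ge N(1-c_-)-\epsilon/4.$$

Predict 1 when only $g_1$ accepts, predict 0 when only $g_0$ accepts, and abstain otherwise. The error is at most $\epsilon/2$. The accuracy is at least $P(g_1)-P(g_0)+N(g_0)-N(g_1)\ge\mathrm{acc}(c)-\epsilon$. □

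## 5. Reliable learning with tolerance

We now let the benchmark make errors. Following [16], let $\mathrm{opt}(\tau_+,\tau_-)$ be the greatest accuracy of a *sandwich*, that is, a pair $c_+\le c_-$ from $C$, subject to $N(c_+)\le\tau_+$ and $P(1-c_-)\le\tau_-$.

**Theorem 3.** *Let $\mu$ be a product distribution, let $0<\gamma\le1$ and $D\ge1$, and let $C$ be the class of $(D,\epsilon/100)$-polynomials over $\mathbb F_p$. Each of the following can be done with membership queries in time $(pn)^{O(\gamma^{-2}D^2\log(1/\epsilon))}$.*

*(a) Given $\tau\in[0,1]$, find a randomized classifier $h$ with*

$$\mathrm{false}_+(h)\le(1+\gamma)\tau+\epsilon,\qquad\mathrm{false}_-(h)\le\min_{c\in C:\ \mathrm{false}_+(c)\le\tau}\mathrm{false}_-(c)+\epsilon.$$

*(b) Given $\tau_+,\tau_-\in[0,1]$, find a randomized partial classifier $h$ with*

$$\mathrm{false}_\pm(h)\le(1+\gamma)\tau_\pm+\epsilon,\qquad\mathrm{acc}(h)\ge\mathrm{opt}(\tau_+,\tau_-)-\gamma\min(\tau_+,\tau_-)-\epsilon.$$

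*In particular, for fixed $p$ and $d$, both can be done for $\mathrm{AC}^0_{s,d}[p]$ in time $n^{O(\gamma^{-2}\log^{2d-2}s\,\log^3(1/\epsilon))}$.*

An unrestricted optimal test thresholds $f$. We construct a set that behaves like $\{f\ge\theta\}$ when averaged over any low-degree set.

For $Z\subseteq\Omega$ and an integer $k\ge1$, define

$$\Phi_{k,Z}(F)=|Z\cap F|-k\cdot\mathrm{rk}_r(F),\qquad F\subseteq\Omega.$$

This function is supermodular, so a union of maximizers is a maximizer. Let $F_k(Z)$ be the largest one. It is the unique maximizer of $\Phi_{k,Z}(F)+|F|/(2|\Omega|)$, so submodular minimization [12] finds it in time $\mathrm{poly}(|\Omega|,\log k)$.

**Lemma 6.** *Let $F=F_k(Z)$, and let $S\subseteq\Omega$ be a set whose indicator $1_S$ lies in $V_\Delta$. Then*

$$|Z\cap(S\setminus F)|\le k\rho_{r+\Delta}|S\setminus F|,\qquad|Z\cap S\cap F|\ge k\rho_{r-\Delta}|S\cap F|.$$

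**Proof.** The difference $\mathrm{rk}_r(F\cup S)-\mathrm{rk}_r(F)$ is the dimension of the space

$$\{g1_S: g\in V_r,\ g|_F=0\}.$$

These functions lie in $V_{r+\Delta}$ and vanish outside $S\setminus F$. By Lemma 2, the difference is at most $\rho_{r+\Delta}|S\setminus F|$. The first inequality now follows from $\Phi_{k,Z}(F\cup S)\le\Phi_{k,Z}(F)$.

The difference $\mathrm{rk}_r(F)-\mathrm{rk}_r(F\setminus S)$ is the dimension of the space of restrictions to $S\cap F$ of those $g\in V_r$ that vanish on $F\setminus S$. Every $g=g'1_S$ with $g'\in V_{r-\Delta}$ qualifies. So the difference is at least $\mathrm{rk}_{r-\Delta}(S\cap F)\ge\rho_{r-\Delta}|S\cap F|$. The second inequality follows from $\Phi_{k,Z}(F\setminus S)\le\Phi_{k,Z}(F)$. □

The next lemma shows that hiding one label has little effect.

**Lemma 7.** *For every $a\in\Omega$, we have $F_{k+1}(Z)\subseteq F_k(Z\setminus\{a\})\subseteq F_k(Z)$.*

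**Proof.** Let $F'=F_k(Z')$ for some $Z'$, let $F$ be any set, and put $j=\mathrm{rk}_r(F)-\mathrm{rk}_r(F\cap F')$. Suppose that

$$|Z'\cap(F\setminus F')|\ge kj.\tag{2}$$

This says that $\Phi_{k,Z'}(F)\ge\Phi_{k,Z'}(F\cap F')$. By supermodularity, $F\cup F'$ is then a maximizer of $\Phi_{k,Z'}$, and so $F\subseteq F'$.

For the second inclusion, take $F=F_k(Z\setminus\{a\})$ and $Z'=Z$. Comparing $F$ with $F\cap F'$ in its own objective gives (2).

For the first, take $F=F_{k+1}(Z)$ and $Z'=Z\setminus\{a\}$. The same comparison gives $|Z\cap(F\setminus F')|\ge(k+1)j$. If $j\ge1$, deleting $a$ leaves at least $kj$ points. If $j=0$, then (2) is trivial. □

In the rest of this section, $\zeta=1/\lceil50/\epsilon\rceil$ and $\kappa=\sqrt{1+\gamma/3}$. Note that $\epsilon/100\le\zeta\le\epsilon/50$.

**Lemma 8.** *For every $\theta\in(0,1]$ there is a learner, running within the time bound of Theorem 3, with the following property. Let $\bar h(x)$ be the probability that its output hypothesis accepts $x$. Then for every $c\in C$,*

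$$P(c(1-\bar h))\le\kappa\theta\,\mu(c(1-\bar h))+4\zeta,\tag{3}$$

$$P(c\bar h)\ge(\theta/\kappa)\,\mu(c\bar h)-4\zeta.\tag{4}$$

**Proof.** Apply Lemma 3 with $L=\lceil144\ln(1/\zeta)\rceil$ and $J=\lceil3L/\ln\kappa\rceil$. Then

$$\ell=O(\gamma^{-2}D^2\log(1/\epsilon)),\qquad\rho_{r+\Delta}\le\zeta^2,\qquad\rho_{r+\Delta}\le\kappa\rho_{r-\Delta}.$$

Choose $k$ uniformly from the $1/\zeta$ consecutive integers starting at $\lceil\theta/\rho_r\rceil$. Every choice satisfies $k\rho_{r+\Delta}\le\kappa\theta+\zeta$ and $k\rho_{r-\Delta}\ge\theta/\kappa$.

Now let $Z=\{b:y_b=1\}$. Run LIFT with the rule that predicts 1 at $a$ exactly when $a\in F_k(Z\setminus\{a\})$. In the ideal experiment, write $F=F_k(Z)$. Lemma 7 gives $F_{k+1}(Z)\subseteq H\subseteq F$. The sets $F_k(Z)\setminus F_{k+1}(Z)$ are disjoint for different $k$, so $\mathbf E|F\setminus H|\le\zeta|\Omega|$.

Let $Q$ be the 0/1-valued polynomial for $c$, and let $S=\{b:Q(\phi(b))=1\}$. By (1) and Lemma 6,

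$$|Z\cap(S\setminus H)|\le(\kappa\theta+\zeta)|S\setminus H|+|F\setminus H|,$$

$$|Z\cap S\cap H|\ge(\theta/\kappa)|S\cap H|-|F\setminus H|.$$

Take expectations and apply Lemma 4 for each $k$. This gives (3) and (4) with $Q$ in place of $c$ and $2\zeta$ in place of $4\zeta$. Finally, $\Pr[c\ne Q]\le\zeta$, while $|f-\kappa\theta|$ and $|f-\theta/\kappa|$ are at most 2. So replacing $Q$ by $c$ costs at most $2\zeta$. □

Define $\mathrm{cost}_\theta(h)=\theta\,\mathrm{false}_+(h)+(1-\theta)\,\mathrm{false}_-(h)$. By shifting the threshold, we can charge the whole multiplicative loss to the false positives of the benchmark.

**Lemma 9.** *For every $\theta\in(0,1)$ there is a learner, running within the same time bound, whose mean hypothesis $h_\theta$ satisfies*

$$\mathrm{cost}_\theta(h_\theta)\le\mathrm{cost}_\theta(c)+\gamma\theta\,\mathrm{false}_+(c)+12\zeta\qquad\text{for all }c\in C.$$

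**Proof.** Put $A=c(1-h_\theta)$ and $B=(1-c)h_\theta$. Then

$$\mathrm{cost}_\theta(h_\theta)-\mathrm{cost}_\theta(c)=[\theta\mu(B)-P(B)]+[P(A)-\theta\mu(A)].$$

We bound the first bracket by $4\zeta$ and the second by $\gamma\theta N(A)+8\zeta$. This suffices because $N(A)\le N(c)$.

If $\theta\le1/2$, use Lemma 8 with threshold $\kappa\theta$. Inequality (4), applied to $1-c$, bounds the first bracket. Inequality (3) gives $P(A)\le\kappa^2\theta\mu(A)+4\zeta$. Since $\kappa^2\theta\le2/3$, it follows that $\mu(A)\le3(N(A)+4\zeta)$. So the second bracket is at most

$$(\gamma/3)\theta\mu(A)+4\zeta\le\gamma\theta N(A)+8\zeta.$$

If $\theta>1/2$, use Lemma 8 for the target $1-f$ with threshold $(1-\theta)/\kappa$, and complement its output. Inequality (3), applied to $1-c$, reads $N(B)\le(1-\theta)\mu(B)+4\zeta$. This is the bound on the first bracket. Inequality (4) gives $(1-\theta)\mu(A)\le\kappa^2(N(A)+4\zeta)$. So the second bracket is

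$$(1-\theta)\mu(A)-N(A)\le(\gamma/3)N(A)+8\zeta\le\gamma\theta N(A)+8\zeta.\qquad\square$$

**Proof of Theorem 3(a).** Let $\Theta=\{\zeta,2\zeta,\dots,1-\zeta\}$, and let $c$ attain the minimum in the statement. For $\theta\in\Theta$, put

$$v_\theta=\big(\mathrm{false}_+(h_\theta)-(1+\gamma)\mathrm{false}_+(c),\ \ \mathrm{false}_-(h_\theta)-\mathrm{false}_-(c)\big).$$

Lemma 9 says that $\langle(\theta,1-\theta),v_\theta\rangle\le12\zeta$. The two coordinates of $v_\theta$ differ by at most 3. So for every $t\in[0,1]$, the nearest $\theta\in\Theta$ has $\langle(t,1-t),v_\theta\rangle\le15\zeta$. By the minimax theorem, some convex combination of the $v_\theta$ has both coordinates at most $15\zeta$.

Replace each $h_\theta$ by the average of $O(\zeta^{-2}\log(1/(\zeta\delta)))$ independent outputs of its learner. By Hoeffding's inequality, with probability at least $1-\delta/2$ this changes no error rate by more than $\zeta$. Estimate the error rates of these averages to within $\zeta$, with failure probability at most $\delta/2$.

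By linear programming, find the mixture with the least estimated false negative rate among those whose estimated false positive rate is at most $(1+\gamma)\tau+17\zeta$. The convex combination above is feasible. So the output satisfies (a) with $18\zeta$ in place of $\epsilon$. □

**Proof of Theorem 3(b).** Run part (a) for every multiple $\tau$ of $\zeta$ in $[0,1]$, both for $f$ and for $1-f$, with total failure probability at most $\delta/2$. Let $c$ be an optimal sandwich, and put $c_1=c_+$ and $c_0=1-c_-$. Round $N(c_1)$ and $P(c_0)$ up to multiples of $\zeta$. The corresponding outputs $g_1$ and $g_0$ satisfy

$$\begin{aligned}N(g_1)&\le(1+\gamma)N(c_1)+20\zeta,&\qquad P(g_1)&\ge P(c_1)-20\zeta,\\ P(g_0)&\le(1+\gamma)P(c_0)+20\zeta,&\qquad N(g_0)&\ge N(c_0)-20\zeta.\end{aligned}\tag{5}$$

These two tests may overlap, so we first replace them by nested ones. Run them with independent coins, and let $u_1(x),\dots,u_4(x)$ be the probabilities of the four joint outcomes. Order the outcomes by decreasing $P(u_i)/\mu(u_i)$, placing those of measure zero anywhere. For $t\in[0,4]$, let

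$$w_t=\sum_{i=1}^4\min\{1,\max\{0,t-i+1\}\}\,u_i.$$

Among the combinations of the $u_i$ that have coefficients in $[0,1]$ and the same measure as $w_t$, the function $w_t$ maximizes $P$, and hence minimizes $N$. Both $g_1$ and $1-g_0$ are combinations with coefficients in $[0,1]$. Choose $\alpha$ and $\beta$ with $\mu(w_\alpha)=\mu(g_1)$ and $\mu(w_\beta)=\mu(1-g_0)$. Then (5) still holds with $w_\alpha$ in place of $g_1$ and $1-w_\beta$ in place of $g_0$.

If $\alpha\le\beta$, predict 1 with probability $w_\alpha$, predict 0 with probability $1-w_\beta$, and otherwise abstain. The error rates are at most $(1+\gamma)\tau_\pm+20\zeta$, and the accuracy is at least $\mathrm{acc}(c)-40\zeta$.

If $\alpha>\beta$, then $w_\beta\le w_\alpha$, so both of the total classifiers $w_\alpha$ and $w_\beta$ obey the same error bounds. Since $1-c_1\ge c_0$,

$$\begin{aligned}\mathrm{acc}(w_\alpha)&=P(w_\alpha)+N(1)-N(w_\alpha)\\&\ge P(c_1)+N(1-c_1)-\gamma N(c_1)-40\zeta\\&\ge\mathrm{acc}(c)-\gamma\tau_+-40\zeta.\end{aligned}$$

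Symmetrically, $\mathrm{acc}(w_\beta)\ge\mathrm{acc}(c)-\gamma\tau_--40\zeta$. We take the better of the two.

In either case, the classifier assigns a distribution on $\{0,1,?\}$ to each of the four outcomes. Round its probabilities of predicting 0 and 1 down to multiples of $\zeta$. This increases neither error rate and loses at most $\zeta$ in accuracy.

Over all pairs of outputs of part (a), there are $\mathrm{poly}(1/\zeta)$ rounded classifiers. Estimate their error rates and accuracies to within $\zeta$, with failure probability at most $\delta/2$. Among those with estimated error rates at most $(1+\gamma)\tau_\pm+21\zeta$, return one with the greatest estimated accuracy. It satisfies (b) with $43\zeta\le\epsilon$ in place of $\epsilon$.

The statement about circuits follows from Lemma 1. □

## 6. Reliable versus agnostic learning

Let $n\equiv2\pmod4$. Consider a hypergraph on $\lambda$ vertices with $2^n$ edges, each an ordered tuple of $n$ distinct vertices. Call it *expanding* if every $u\le\lambda^{0.99}$ edges together cover at least $0.9nu$ vertices.

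Goldreich's generator [11] assigns a uniform seed bit to each vertex and outputs one bit for each edge. We use the XOR-MAJ predicate of Applebaum and Lovett [1]: an edge whose vertices carry the bits $v_1,\dots,v_n$ outputs

$$v_1\oplus\dots\oplus v_{n/2}\oplus\mathrm{MAJ}(v_{n/2+1},\dots,v_n).$$

**Assumption 1.** *There is an integer $B\ge200$ with the following property. For every sequence of expanding hypergraphs as above with $n^B\le\lambda\le2n^B$, no sequence of circuits of size $2^{O(n)}$ distinguishes the output from a uniform string with advantage $1/2$ for all large $n\equiv2\pmod4$.*

Assumptions of this kind, which range over all expanders and allow large locality, were put forward by Applebaum and Raykov [2]. The parameters here are ours. The assumption is strong, and related assumptions are known to fail for other predicates and parameters [23]. It is used only in this section.

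**Theorem 4.** *Under Assumption 1, there is a polynomial $s(n)$ such that no membership query algorithm agnostically learns $\mathrm{AC}^0_{s(n),5}[2]$ under the uniform distribution, with $\epsilon=1/(8\sqrt n)$ and $\delta=1/4$, in time $2^{n/2}$ for all large $n$.*

By Theorem 2, the same class is fully-reliably learnable to the same accuracy in time $n^{O(\log^9n)}$.

**Proof.** Let $w$ be a power of two in $[n^{B-1},2n^{B-1})$. Take the vertex set $[n]\times[w]$, so that $\lambda=nw$. We construct a map $\Gamma:\{0,1\}^n\to[w]^n$, and let the edge indexed by $x$ be $((j,\Gamma_j(x)))_{j\le n}$.

*A simple hypergraph.* We use tabulation hashing, in the manner of [26]. Fix a set of at most $\lambda$ points of $\mathbb F_2^n$ and one of its members. With probability at least $1/2$, a random linear map to $\lceil\log_22\lambda\rceil$ bits gives that member a value that no other member has. There are at most $2^{n\lambda}$ nonempty sets of this size. So we can fix $n\lambda+1$ linear maps $A_i$ such that, in every one of these sets, some $A_i$ isolates some member.

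Let $\Gamma(x)=\bigoplus_iR_i(A_ix)$, where the $R_i$ are independent uniform tables with entries of $n\log_2w$ bits. An isolated member reads a table entry that no other member reads. By induction on the size of the set, the values of $\Gamma$ are uniform and $\lambda$-wise independent.

*Expansion.* For large $n$ we have $\lambda^{0.99}/w\le2^{-30}$. Reveal the $nu$ vertices of $u\le\lambda^{0.99}$ given edges one at a time. Each repeats an earlier vertex with conditional probability at most $2^{-30}$. So more than $0.1nu$ repeats occur with probability at most $2^{nu}2^{-3nu}$. There are at most $2^{nu}$ choices of the edges. Summing over $u$ shows that the hypergraph is expanding with probability $1-o(1)$.

*Correlation.* For a seed $z$, write $v_j(x)=z_{j,\Gamma_j(x)}$, and let $f_z(x)$ be the output bit of edge $x$. Put

$$\sigma_x=\Big|\sum_{j>n/2}(-1)^{v_j(x)}\Big|.$$

For fixed $\Gamma$ and uniform $z$, the distribution of $\sigma_x$ does not depend on $\Gamma$. Its mean is at least $\sqrt n/2$, by Khintchine's inequality. For $x\ne x'$, the variables $\sigma_x$ and $\sigma_{x'}$ are independent given $\Gamma$ unless the two edges meet, which has probability at most $n/w$.

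The average $\bar\sigma=2^{-n}\sum_x\sigma_x$ therefore has variance at most $n^22^{-n}+n^3/w=o(1)$ over $(\Gamma,z)$. By the inequalities of Chebyshev and Markov, we can fix an expanding $\Gamma$ such that $\bar\sigma\ge\sqrt n/4$ for a $1-o(1)$ fraction of the seeds.

At a point $x$, the fraction of the indices $j>n/2$ for which $v_j(x)$ equals the majority is $1/2+\sigma_x/n$. So for each of these seeds, some $j>n/2$ makes

$$c=v_1\oplus\dots\oplus v_{n/2}\oplus v_j$$

agree with $f_z$ on at least a $1/2+1/(4\sqrt n)$ fraction of the inputs.

Each bit of $\Gamma$ is a parity of ANDs of possibly negated parities of $x$. For fixed $z$, the function $c$ is a parity of ANDs of possibly negated bits of $\Gamma$. So $c$ has depth five and size at most some $s(n)=\mathrm{poly}(\lambda)=\mathrm{poly}(n)$.

*The distinguisher.* Suppose that a learner as in the statement exists. Given a string of length $2^n$, run the learner with this string as the truth table of its target. Evaluate the hypothesis on all inputs, with fresh coins each time if it is randomized. Accept if the fraction of agreements is at least $1/2+1/(16\sqrt n)$.

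On the generator's output, this test accepts with probability at least $3/4-o(1)$. On a uniform string, the hypothesis is independent of all but the at most $2^{n/2}$ entries that were queried. By Hoeffding's inequality, the test then accepts with probability $o(1)$. Fixing the coins gives a circuit of size $2^{O(n)}$ that contradicts Assumption 1. □

Theorem 4 also limits Theorem 3. Take $\tau_+=\tau_-=1$ and $\gamma=\epsilon=1/(16\sqrt n)$ in part (b), and replace each abstention by 0. The result is an agnostic learner with excess error $1/(8\sqrt n)$. So under Assumption 1, for $p=2$ and $d\ge5$, the factor $\gamma^{-2}$ in the exponent cannot be replaced by $\gamma^{-b}$ for any constant $b<2$.
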